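# Link Augmentation in General Networks: Routing Almost All Flow on One Confluent Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Management traffic reaches its gateway along a shortest path tree, and a provider can relieve congestion in this tree by buying tunnels to the gateway. Bhatia et al. gave approximation schemes for this problem when the network is a tree, and a heuristic for other topologies. We give guarantees for every directed or undirected network, with arbitrary capacities, demands and tunnel prices, provided that link weights may be reset and a small fraction of the demand may be dropped.

Suppose that tunnels of cost OPT allow all demand to be routed confluently within capacity. In expected time polynomial in the input size and $1/\epsilon$, we find tunnels of cost at most $(2+\ln(1/\epsilon))$OPT and a single tree that delivers a $1-\epsilon$ fraction of the demand with congestion $O(\lambda\log\lambda)$, where $\lambda=\epsilon^{-1}\log(n/\epsilon)$ and $n$ is the number of routers. Under a hard budget, we deliver a $1-1/e-\epsilon$ fraction of the optimal congestion-free throughput with the same congestion.

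This trade-off is nearly optimal. For every fixed $\epsilon\le 1/8$, it is NP-hard to achieve congestion $c\log n/(\epsilon\log\log n)$, where $c$ is an absolute constant. If nothing may be dropped, it is NP-hard to achieve congestion $n^{1-\delta}$ for any fixed $\delta>0$.

## 1 Introduction

The routers of a management domain send alarms, billing records and measurements to a gateway router. Under shortest path routing, everything that arrives at a router leaves it on one link. The traffic therefore forms a *confluent* tree, and the loads accumulate toward the gateway. The provider can change the tree by adjusting link weights and by installing tunnels that lead directly to the gateway.

Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber [1] formulated two problems in this setting. One asks for the cheapest set of tunnels that removes all congestion. The other asks for the largest throughput attainable within a budget. They gave fully polynomial approximation schemes for both on trees. In general graphs, the first problem has no approximation that respects capacities unless P=NP, and they proposed a heuristic. Provider networks are usually not trees, and their links have unequal bandwidths. We ask what can be guaranteed for such networks when some overload is tolerated.

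**Unequal capacities: an example.** Consider a flow on a long route that meets the routes of many smaller flows. At each meeting point the two flows must continue together. The large flow does not fit on the small route, so it picks up the small flows one after another, until it overloads its own route. We will see that this effect makes it hard to achieve any useful bound on congestion.

The example also suggests a remedy. A flow that would pick up $K$ times its own weight can be dropped, at a loss of a $1/K$ fraction of the traffic involved. The difficulty is to do this at all scales at once, since the flows picked up may themselves be swollen by earlier meetings, and each dropped flow releases others. We show that it can be done in every network.

### 1.1 Related work

Confluent flows with uniform node capacities were studied by Chen, Rajaraman and Sundaram [3] and by Chen et al. [2]. The latter paper gives a $(1+\ln k)$-approximation for congestion with $k$ sinks, and a 3-approximation for throughput.

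The closest work to ours is that of Shepherd, Vetta and Wilfong [13], who allow arbitrary node capacities. They approximate throughput within $O(\log^6 n)$ under the *no-bottleneck assumption*, which says that no demand exceeds the smallest capacity. Without this assumption they obtain a polylogarithmic factor with congestion 2. They also approximate congestion within a polylogarithmic factor in *monotonic* networks, where capacity never decreases along an arc. Golin, Khodabande and Qin [8] extend this approach to edge capacities and to flows over time. In general networks, these algorithms guarantee only an inverse polylogarithmic fraction of the optimal throughput. Repeating them does not increase the fraction, because a union of confluent flows need not be confluent. We know of no earlier algorithm for general capacities that guarantees even a constant fraction with polylogarithmic congestion.

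Shepherd and Vetta [12] show that throughput is hard to approximate within $\log^{1-\delta}n$ under the no-bottleneck assumption, and within $m^{1/2-\delta}$ without it, where $m$ is the number of edges. They prove the latter bound also for a "strong" form of congestion minimization, in which a demand may never use a capacity smaller than itself. Our lower bounds need no such restriction. Like theirs, they follow Guruswami et al. [9] in placing a two-path gadget at each crossing of a grid.

We borrow several other ideas. Layered relaxations, and their rounding by a proposal algorithm, are due to [13]. Our push-and-return procedure is a variant of the preflow algorithm [4] for Fleiner's stable flows [7]. Choosing next hops at random in proportion to flow is due to [3]. Rounding demands by powers of two is standard for unsplittable flows [10]. What we add is a conversion of layered flows into a forest of packets, a rejection rule on this forest that loses only an $\epsilon$ fraction, and a tail bound that does not deteriorate from one scale to the next.

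### 1.2 Our Results

Throughout, logarithms are binary, $0<\epsilon\le1/2$, and $\lambda=\epsilon^{-1}\log(n/\epsilon)$.

In Section 2 we prove lower bounds for undirected networks that have a congestion-free routing. Serving all demand with congestion $n^{1-\delta}$ is NP-hard (Theorem 1). For fixed $\epsilon\le1/8$, so is serving a $1-\epsilon$ fraction with congestion $c\log n/(\epsilon\log\log n)$ (Theorem 2).

In Section 3 we prove our main result (Theorem 4). Any set of demands that is routable in a layered relaxation can, after dropping an $\epsilon$ fraction, be routed on one tree with congestion $O(\lambda\log\lambda)$. Each router is served in full or not at all, and the no-bottleneck assumption is not needed. For fixed $\epsilon\le 1/8$ and large $n$, this matches Theorem 2 up to a factor $O((\log\log n)^2)$ whose constant does not depend on $\epsilon$.

In Section 4 we use it to serve a $1-\epsilon$ fraction of the demand at $2+\ln(1/\epsilon)$ times the cost of an optimal congestion-free augmentation (Theorem 5). In Section 5 we obtain a $1-1/e-\epsilon$ fraction of the optimal throughput within a hard budget (Theorem 6). Both algorithms are randomized and have congestion $O(\lambda\log\lambda)$. In directed networks, improving the terms $\ln(1/\epsilon)$ or $1-1/e$ by a constant factor is NP-hard at any congestion (Theorem 3).

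## 2 Preliminaries and Hardness results

A network is a directed graph $G=(V,E)$ with $n$ vertices, a root $r$, and positive rational capacities $c_e$. An undirected edge stands for two opposite arcs, of which a tree uses at most one. Each vertex $v\ne r$ has an integer demand $s_v\ge0$, and is a *source* if $s_v>0$. We write $s(X)$ for the total demand of $X$. Some or all vertices $v$ have a candidate *tunnel*, which is an additional arc $(v,r)$ of capacity $c_v$ and price $p_v\ge0$.

**Definition 1** *A routing consists of a set $A$ of tunnels, a tree $T\subseteq E\cup A$ directed toward $r$, and a set $X$ of served sources in $T$. Its cost is the total price of $A$, and its throughput is $s(X)$. The load of an arc is the total demand of the served sources whose paths use it. The congestion is the largest ratio of load to capacity. The routing is congestion-free if its congestion is at most 1.*

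A source that is not served may still forward traffic. Every routing is a shortest path routing: give weight 1 to the links of $T$ and weight $n$ to all others.

**Definition 2** *The network augmentation problem asks for a congestion-free routing of minimum cost that serves all sources. The budget-constrained problem asks for a congestion-free routing of maximum throughput and cost at most a given budget $B$.*

Our first two reductions use the same gadget. Take a 3-CNF formula with $\mu$ clauses and $\nu$ variables. Its *cell* is an undirected graph with vertices $a_0,\dots,a_\mu$, vertices $b_0,\dots,b_\nu$, and one vertex for each occurrence of a literal. *Thick* edges join each occurrence in clause $j$ to $a_{j-1}$ and $a_j$. For each variable $i$, *thin* edges form two paths from $b_{i-1}$ to $b_i$, one through its positive occurrences and one through its negative occurrences. Let $h$ be the number of vertices in the cell. By padding the formula, we may assume that $h$ is large.

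**Lemma 1** *The cell contains a path of thick edges from $a_0$ to $a_\mu$ and a vertex-disjoint path from $b_0$ to $b_\nu$ if and only if the formula is satisfiable.*

**Proof:** A thick path visits every $a_j$ and one occurrence in each clause. A path disjoint from it has only thin edges, so it traverses one of the two paths of each variable. Declare the corresponding literals false. The thick path then exhibits a true literal in every clause. Conversely, given a satisfying assignment, send the second path through the false literals and the thick path through true ones. □

We build networks from *wires*. A wire of size $d$ starts at its own source of demand $d$, passes through a sequence of cells, and ends at $r$. Consecutive elements are joined by edges of capacity $d$. Each cell is crossed by two wires. Its *row* enters at $a_0$ and leaves at $a_\mu$, and its *column* enters at $b_0$ and leaves at $b_\nu$. The capacity of the thick edges is the size of the row, and that of the thin edges is the size of the column. There are no tunnels. If the formula is satisfiable, Lemma 1 lets the wires run on paths that meet only at $r$, so there is a congestion-free routing of all demand.

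**Theorem 1** *Fix $\delta>0$. In undirected networks without tunnels, it is NP-hard to distinguish whether all demand can be served congestion-free, or it cannot all be served with congestion $n^{1-\delta}$.*

**Proof:** Let $\beta=h^{\lceil2/\delta\rceil}$ and $k=\lfloor\log\beta\rfloor+1$. One row of size $2\beta$ passes through $k$ consecutive blocks of $2\beta$ cells each. Every cell in block $i=0,\dots,k-1$ has its own column, of size $2^i$. Then $n=O(h\beta\log\beta)$, so $\beta\ge n^{1-\delta}$.

Suppose that the formula is unsatisfiable and all demand is served with congestion at most $\beta$. We claim that the path $P$ of the row's source reaches each cell carrying the demands of all earlier columns. If this holds at a cell of block $i$, then $P$ carries at least $2\beta\cdot2^i$ there. It cannot use a thin edge or a column edge of this cell, so it crosses on thick edges. The path of the column's source enters at $b_0$ and leaves at $a_0$, $a_\mu$ or $b_\nu$. By Lemma 1 it meets $P$ in the cell, and it follows $P$ from then on. The claim follows by induction. The last edge of the row therefore has load $2\beta\cdot2^k>\beta\cdot2\beta$, a contradiction. □

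**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for every fixed $0<\epsilon\le1/8$. In undirected networks without tunnels, it is NP-hard to distinguish whether all demand can be served congestion-free, or no routing of congestion at most $c\log n/(\epsilon\log\log n)$ serves a $1-\epsilon$ fraction of it. This remains true if sources may be served in part.*

**Proof:** Let $k$ be the largest even integer not exceeding $\log h/\log\log h$. We may assume $k\ge18$. Put
$$\beta=\lfloor k/(17\epsilon)\rfloor,\qquad M=2\beta,\qquad W=\beta M^k .$$
For $i=1,\dots,k$, *tier* $i$ consists of $W/M^i$ wires of size $M^i$. The total demand is $kW$.

For $i=2,\dots,k$, *stage* $i$ is a rectangular grid of cells. Its rows are the wires of tier $i$, and its columns are all the wires of lower tiers. Every column crosses the rows in the order $1,2,\dots$. Every wire visits its stages in increasing order.

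For large $h$ we have $M\le\log h$, so there are at most $M^k\le h$ wires. Two wires share at most one cell. Hence $h\le n\le h^4$, and $\beta\ge c\log n/(\epsilon\log\log n)$ for an absolute constant $c$.

Suppose that the formula is unsatisfiable and a routing of congestion at most $\beta$ loses at most $\epsilon kW$ demand. We show that each tier $i>k/2$ loses more than $2\epsilon W$, which is a contradiction.

Call a row of stage $i$ *strong* if its source sends more than $M^i/2=\beta M^{i-1}$. If no row is strong, the tier loses at least $W/2>2\epsilon W$. Otherwise let $j$ be the first strong row. The path $P$ of its source cannot use thin edges or column edges of stage $i$. It therefore crosses all cells of row $j$ on thick edges, and leaves by the edge at the end of the row.

Let $U$ consist of the sources of lower tiers, the earlier stages, and rows $1,\dots,j$ of stage $i$ with their sources. The edges leaving $U$ are the edges at the ends of these $j$ rows and the column edges below row $j$. Suppose that a path from a lower tier first leaves $U$ by such a column edge. It last entered the corresponding cell at $a_0$, $a_\mu$ or $b_0$, so by Lemma 1 it has met $P$. But then it follows $P$ to the end of the row, which is a contradiction.

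Thus all traffic from lower tiers passes through $j$ edges of capacity $M^i$, and
$$j\beta M^i\ \ge\ (i-1)W-\epsilon kW\ \ge\ 3kW/8 .$$
Also $\beta M^i\le W\le kW/8$. The first $j-1$ rows are not strong, so the tier loses at least $(j-1)M^i/2\ge kW/(8\beta)>2\epsilon W$. □

The remaining lower bounds are standard consequences of the hardness of covering problems.

**Theorem 3** *Fix $\delta,\epsilon>0$. In directed networks, even with unlimited congestion, it is NP-hard to obtain a $1-1/e+\delta$ fraction of the optimal throughput within the budget. It is also NP-hard to serve a $1-\epsilon$ fraction of the demand at $(1-\delta)\ln(1/\epsilon)$ times the optimal augmentation cost.*

**Proof:** Given a set system on $N$ elements, make each element a unit source with an arc to every set that contains it. Give each set a tunnel of price 1, and let all capacities be $N$. A set of tunnels can serve exactly the elements that it covers. The first claim is now Feige's $1-1/e+\delta$ hardness for maximum coverage [6]. An algorithm for the second task, applied $\lfloor\ln N/\ln(1/\epsilon)\rfloor+1$ times to the uncovered elements, would approximate set cover within $(1-\delta)\ln N+O(1)$. This is NP-hard [5]. □

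## 3 From layered flows to a confluent tree

We first define the relaxation. We then round it in three steps: to a forest of packets, to a fractional flow that is almost confluent, and finally to a tree.

### 3.1 The layered network

For a source $v$, let the *rounded demand* $\hat s_v$ be the least power of two that is at least $s_v$. Let $c_{\max}$ be the largest capacity of a link or tunnel. Let $J$ be the least integer such that $2^J\ge16c_{\max}$ and $2^J\ge\max_v\hat s_v$.

**Definition 3** *For a set $A$ of tunnels and $\gamma\in\{4,16\}$, the network $H_\gamma(A)$ has the sink $r$ and nodes $v_j,v'_j$ for all $v\ne r$ and all layers $0\le j\le J$. Its arcs are:*

- *a gate $(v_j,v'_j)$ of capacity $2^j$;*
- *an uncapacitated arc $(v_j,v_{j+1})$ for $j<J$;*
- *an uncapacitated arc $(v'_j,y_j)$ for each $e=(v,y)\in E\cup A$ with $2^j\le\gamma c_e$, where $r_j$ means $r$.*

*A source $v$ with $\hat s_v=2^k$ has a supply of $\hat s_v$ at $v_k$.*

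Let $F(A)$ be the maximum of $\sum_v s_vx_v/\hat s_v$ over flows in $H_4(A)$ in which each source $v$ sends $x_v\le\hat s_v$. It is computable by a minimum cost flow algorithm.

**Lemma 2** *The function $F$ is monotone and submodular. If $(A,T,X)$ is a congestion-free routing, then $F(A)\ge s(X)$.*

**Proof:** We use two classical facts [11]. The feasible supply vectors of a flow network form a polymatroid, and the maximum flow into a set of sinks is a monotone submodular function of that set.

Let $\rho(Y,A)$ be the maximum flow in $H_4(A)$ from the supplies of $Y$. Giving each tunnel its own sink shows that $\rho(Y,\cdot)$ is monotone and submodular. The greedy algorithm for polymatroids gives
$$F(A)=\int_0^1\rho(\{v:s_v/\hat s_v\ge z\},A)\,dz,$$
which proves the first claim.

For the second, let $d_v$ be the total rounded demand of the served sources whose paths contain $v$. If $d_v>0$, send this flow through the gate of $v$ in layer $j(v)=\lceil\log d_v\rceil$, and then along the tree arc $e$ leaving $v$. The numbers $j(v)$ do not decrease toward the root, and $2^{j(v)}<2d_v<4c_e$. So this is a feasible flow in $H_4(A)$. □

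Call a set $X$ of sources *layer-routable for $A$* if $H_{16}(A)$ can carry the full supplies of $X$ simultaneously.

**Lemma 3** *Given $A$, we can find in polynomial time a set $X$ that is layer-routable for $A$ and has $s(X)\ge F(A)$.*

**Proof:** Decompose a flow attaining $F(A)$ into paths. Let $f^k$ be the part that comes from sources with $\hat s_v=2^k$. It uses only layers $k$ and above. Give each gate $g$ the capacity $\lceil f^k(g)/2^k\rceil$, and give each of these sources one unit of supply with profit $s_v$. Then $f^k/2^k$ is feasible, so we can compute an integral flow of at least the same profit.

Multiply these integral flows by $2^k$ and add them. The sum carries the full supplies of a set $X$ with $s(X)\ge F(A)$. A gate in layer $j$ carries at most $2^j+\sum_{k\le j}2^k<2^{j+2}$. Only gates with $2^j\le4c_{\max}\le2^{J-2}$ are used. Moving every path up two layers therefore gives a feasible flow in $H_{16}(A)$. □

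For the rest of this section, fix $A$ and a nonempty layer-routable set $X$, and let $D=s(X)$. Discard the sources of demand less than $\epsilon D/(4n)$. This loses at most $\epsilon D/4$. Let $X_0$ be the remaining set, and let $u$ be its smallest rounded demand. The total rounded demand of $X_0$ is less than $2D\le8nu/\epsilon$. Put
$$L=2\lceil\log(8n/\epsilon)\rceil,\qquad K=\lceil8L/\epsilon\rceil,\qquad t=\lceil2\ln(16L/\epsilon)\rceil .$$
We use *levels* $1,\dots,L$, two for each power of two, with weights $w_{2m-1}=w_{2m}=2^{m-1}u$. Note that
$$w_1+\dots+w_i\le4w_i. \tag{1}$$

### 3.2 Merging demands into packets

A *hop* $a$ is a copy of an arc of $E\cup A$ together with a level $\mathrm{lev}(a)$. Its weight is $w(a)=w_{\mathrm{lev}(a)}$. Each source $v\in X_0$ also has an *entry*, which is a dummy arc into $v$ of weight $\hat s_v$. An *inlet* of $v$ is a hop into $v$ or the entry of $v$.

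**Definition 4** *A packet forest is a set of hops in which every inlet $a$ of a vertex $v\ne r$ is assigned a parent $\pi(a)$, a hop leaving $v$, subject to the following conditions.*

1. *The hops leaving a vertex have distinct levels. A hop on arc $e$ has weight at most $16c_e$.*
2. *The level of a hop is at most that of its parent, and following parents always leads to a hop into $r$.*
3. *The weight of a hop equals the total weight of its children.*

By condition 3, the sources whose entries descend from a hop $a$ have total rounded demand $w(a)$. Also, a hop with the same level as its parent is an only child. The hops therefore split into *lanes*, which are maximal chains $a,\pi(a),\pi^2(a),\dots$ of one level. The same sources descend from all hops of a lane.

We construct the forest by moving packets through the network. Initially each $v\in X_0$ holds a packet of size $\hat s_v$. A packet that reaches $r$ is removed. We process the sizes $2^j=2^{m-1}u$ for $m=1,\dots,L/2$ in turn, under the following invariant.

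*Before size $2^j$ is processed, all packets have size at least $2^j$. They can be routed simultaneously in $H_{16}(A)$, where a packet of size $2^k$ at $v$ is a supply of $2^k$ at $v_k$.*

**Algorithm PACK** (for size $2^j=2^{m-1}u$).

1. All supplies, and all gate capacities in layers $j$ and above, are multiples of $2^j$. Compute a feasible flow in multiples of $2^j$. Extract from it one path for each packet of size $2^j$. Record this path as the packet's *itinerary*: a walk to $r$ in $E\cup A$ whose steps are labeled with nondecreasing layers.
2. Move each such packet along those steps of its itinerary that lie in layer $j$. Each move creates a hop of level $2m-1$. A step is deleted from the itinerary when it is taken.
3. Call the remaining packets of size $2^j$ *active*. While there is an active packet, apply the first of the following rules that is applicable.

   (a) If two active packets are at the same vertex, merge them into an inactive packet of size $2^{j+1}$. It keeps both itineraries as its flow.

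   (b) If an active packet is at a vertex that no active itinerary enters, including its own, move it one step. This creates a hop of level $2m$.

   (c) Otherwise, the vertex of each active packet $P$ is entered by the itinerary of some active packet $\sigma(P)$. Take a cycle of the map $\sigma$, possibly of length one. Simultaneously replace the itinerary of each $P$ on the cycle by the part of the itinerary of $\sigma(P)$ that follows a step into the vertex of $P$. □

**Lemma 4** *Algorithm PACK constructs a packet forest in polynomial time.*

**Proof:** The map $\sigma$ permutes the packets on its cycle. So rule (c) replaces some itineraries by proper suffixes and reassigns them. Consequently no rule increases the flow on a gate, and every rule decreases the total length of the active itineraries. This bounds the running time.

In step 3 all active itineraries lie in layers above $j$. A packet formed at $v$ can therefore be routed from $v_{j+1}$, and the invariant is maintained. Every packet has size less than $2D\le2^{L/2}u$, so none remains at the end.

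The hops of level $2m-1$ have distinct tails, because each of them fills a gate of layer $j$. Now suppose that rule (b) moves a packet away from $v$. No active packet is left at $v$, and no active itinerary enters $v$. All later active itineraries for this size are suffixes of the current ones. Hence no second hop of level $2m$ leaves $v$. A hop of weight $2^j$ on $e$ comes from a layer $j'\ge j$ with $2^{j'}\le16c_e$. This proves condition 1.

Define the parent of an inlet to be the next hop made by its packet, or by a packet into which that packet has been merged. Levels are created in increasing order, every source eventually reaches $r$, and merging preserves total size. This gives conditions 2 and 3. □

### 3.3 Resolving conflicts between levels

A vertex may still have one outgoing hop at every level. We now give each hop room for $K$ times its weight, and we let light flows move into heavy lanes. When a lane fills up, the flow that comes from farther up the same lane is turned back first.

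We maintain a flow value $f(a)$ on every hop and entry. The *excess* of $v\ne r$ is its inflow minus its outflow. Each hop is *open* or *closed*. An inlet $a$ of $v\ne r$ is *blocked* if all hops leaving $v$ with level at least $\mathrm{lev}(\pi(a))$ are closed.

**Algorithm PUSH.**

1. Set $f=0$ on all hops and $f=\hat s_v$ on the entry of each $v\in X_0$. All hops are open.
2. While some vertex $v\ne r$ has positive excess:

   (a) If a blocked inlet of $v$ has positive flow, decrease that flow by $u$. Otherwise, increase by $u$ the flow on the open hop of highest level leaving $v$.

   (b) As long as some open hop $a$ is blocked or has $f(a)=Kw(a)$, close it. □

Hops are never reopened, so a blocked inlet stays blocked. At termination, let $x_v$ be the flow on the entry of $v$, with $x_v=0$ for $v\notin X_0$. Call a hop or entry *positive* if its final flow is positive.

**Lemma 5** *Algorithm PUSH ends in time polynomial in $n$ and $1/\epsilon$, with a flow of value less than $2D$ that has the following properties.*

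1. *$f(a)\le Kw(a)$ for every hop and entry $a$.*
2. *If $a$ is a positive inlet of $v$ and $b$ is a positive hop leaving $v$, then $\mathrm{lev}(b)\ge\mathrm{lev}(\pi(a))$.*
3. *The positive hops form an acyclic graph, and every path in it meets at most $L$ lanes.*
4. *The sources $v\in X_0$ with $x_v<\hat s_v$ have total demand at most $\epsilon D/4$.*

**Proof:** All flows and excesses remain nonnegative multiples of $u$. A vertex with excess has an inlet carrying flow. If that inlet is not blocked, an open hop leaves the vertex. So step 2(a) is always possible.

The flow on a hop increases only while the hop is open, and decreases only after it is closed. The flow on an entry only decreases. This gives property 1. It also shows that each of the at most $n(L+1)$ hops and entries changes at most $2Kw_L/u\le16Kn/\epsilon$ times. At termination all excesses are zero, so $f$ is a flow, and its value is $\sum_vx_v<2D$.

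For property 2, consider a moment at which $f(b)$ was increased. All hops of higher level leaving $v$ were closed. If $\mathrm{lev}(\pi(a))>\mathrm{lev}(b)$, then $a$ was blocked, and by step 2(a) it had no flow. Its flow never increased afterward, which is a contradiction.

Let $a,b$ be consecutive hops on a walk of positive hops. By property 2, either $\mathrm{lev}(b)>\mathrm{lev}(a)$, or $b=\pi(a)$ is the next hop in the lane of $a$. This proves property 3.

Call a lane *full* if one of its hops $a$ ends with $f(a)=Kw(a)$. Suppose that $x_v<\hat s_v$. Then the entry of $v$ is blocked, so its parent is closed. Follow parents as long as they are closed. We arrive at a closed hop $a$ that either enters $r$ or has an open parent. Such a hop has never been blocked. It was therefore closed on reaching flow $Kw(a)$, and its flow was never decreased. Thus $v$ descends from a full lane.

Form a set $Z$ by choosing one hop with $f(a)=Kw(a)$ from each full lane. The sources that descend from full lanes have total demand at most $\sum_{a\in Z}w(a)$. Decompose $f$ into paths. By property 3, each path contains at most $L$ hops of $Z$. Hence
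$$\sum_{a\in Z}w(a)=\frac1K\sum_{a\in Z}f(a)\le\frac{2DL}{K}\le\frac{\epsilon D}{4}.\qquad\square$$

### 3.4 Choosing the tree

Let $f(v)$ be the total flow leaving $v$, and call $v\ne r$ *live* if $f(v)>0$. The *rank* $\ell(v)$ of a live vertex is the lowest level of a positive hop leaving it. Set $\ell(r)=\infty$. Put
$$C_i=4Kw_i,\qquad S_i=C_1+\dots+C_i,\qquad S_0=0 .$$
By (1), $S_i\le16Kw_i$. We need three facts.

**(R1)** Ranks do not decrease along positive hops. Indeed, if $a$ is a positive hop from $y$ to $v\ne r$, then Lemma 5 gives $\ell(y)\le\mathrm{lev}(a)\le\mathrm{lev}(\pi(a))\le\ell(v)$.

**(R2)** At most one positive hop enters a live vertex $v$ from a vertex of the same rank. For such a hop, the inequalities in (R1) are equalities. It is then the only child of the hop of level $\ell(v)$ leaving $v$.

**(R3)** $f(v)\le C_{\ell(v)}$. The parents of the positive inlets of $v$ have levels at most $\ell(v)$. By Definition 4 and (1), these inlets have total weight at most $4w_{\ell(v)}$. Each carries at most $K$ times its weight.

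**Algorithm TREE.**

1. Independently, each live vertex $v$ chooses one positive hop $a$ leaving it, with probability $q_a=f(a)/f(v)$. By acyclicity, the chosen arcs form a tree $T$ directed toward $r$.
2. Let $Y_v$ be the sum of $x_y$ over the vertices $y$ whose paths in $T$ contain $v$, including $y=v$. Call a live vertex $v$ *heavy* if $Y_v>2tS_{\ell(v)}$.
3. Serve the sources $v\in X_0$ that have $x_v=\hat s_v$ and whose paths contain no heavy vertex. □

The next lemma shows that $Y_v$ has an exponential tail on the scale $S_{\ell(v)}$, whatever the number of levels and the lengths of the lanes. The levels contribute additively to this scale, and their contributions form a geometric series.

**Lemma 6** *For every live vertex $v$ and every $0<\theta<1/S_{\ell(v)}$,*
$$\mathbf E\,e^{\theta Y_v}\le1+\frac{f(v)}{1/\theta-S_{\ell(v)}} .$$

**Proof:** Write $\Phi(v)=\mathbf E\,e^{\theta Y_v}$. We first show that
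$$\Phi(v)\le e^{\theta x_v}\prod_{a=(y,v)}\bigl(1+q_a(\Phi(y)-1)\bigr), \tag{2}$$
where the product is over the positive hops into $v$. The loads arriving on these hops are not independent, so we argue by expansion.

Let $z_y=e^{\theta x_y}-1\ge0$. A *marked tree at $v$* is a pair $(\tau,Q)$. Here $\tau$ is a tree of positive hops directed toward $v$, possibly the single vertex $v$, and $Q$ is a nonempty set of its vertices that includes all its leaves. The *value* of the pair is $\prod_{a\in\tau}q_a\prod_{y\in Q}z_y$.

The variable $e^{\theta Y_v}$ is the product of $1+z_y$ over the vertices $y$ whose paths contain $v$. Expand this product over subsets $Q$ of these vertices. For each nonempty $Q$, the union of the paths from $Q$ to $v$ is the unique tree $\tau$ of chosen hops for which $(\tau,Q)$ is marked. The hops of a given tree have distinct tails, so they are all chosen with probability $\prod_{a\in\tau}q_a$. Thus $\Phi(v)-1$ is the total value of the marked trees at $v$.

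A marked tree at $v$ is determined by whether $v\in Q$, by the hops into $v$ that it uses, and by a marked tree at the tail of each such hop. Its value factors accordingly. Distinct marked trees thus give distinct terms in the expansion of the right side of (2), all different from the constant term 1. Every term is nonnegative, so (2) follows.

We now fix $\theta$ and use induction in topological order. By (R1), the condition on $\theta$ holds at all predecessors of $v$. Let $i=\ell(v)$, and put
$$R=1/\theta-S_i>0,\qquad R'=1/\theta-S_{i-1}=R+C_i .$$
Let $f_0$ be the flow on the hop described in (R2), or 0 if there is none. Let $g=f(v)-f_0$.

By induction, that hop contributes a factor of at most $1+f_0/R$ to (2). Every other hop $a$ comes from a vertex of lower rank, and contributes at most $1+f(a)/R'\le e^{f(a)/R'}$. Also $e^{\theta x_v}\le e^{x_v/R'}$. By (R3), $R'-g\ge R+f_0>0$. Using $e^z\le1/(1-z)$ for $z<1$, we obtain
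$$\Phi(v)\le\Bigl(1+\frac{f_0}{R}\Bigr)e^{g/R'}
\le\Bigl(1+\frac{f_0}{R}\Bigr)\Bigl(1+\frac{g}{R'-g}\Bigr)
\le\Bigl(1+\frac{f_0}{R}\Bigr)\Bigl(1+\frac{g}{R+f_0}\Bigr)
=1+\frac{f(v)}{R}.\qquad\square$$

**Theorem 4** *Given a set $A$ of tunnels and a set $X$ that is layer-routable for $A$, we can find a routing with tunnel set $A$, throughput at least $(1-\epsilon)s(X)$ and congestion $O(\lambda\log\lambda)$. The expected running time is polynomial in the input size and $1/\epsilon$.*

**Proof:** Run PACK, PUSH and TREE. Suppose that $v$ chooses a hop $a$ on arc $e$. If $v$ is heavy, then $e$ has no load. Otherwise its load is at most
$$Y_v\le2tS_{\ell(v)}\le32tK\,w(a)\le512\,tK\,c_e .$$
Since $K=O(\lambda)$ and $t=O(\log\lambda)$, the congestion is as claimed.

It remains to bound the demand lost to heavy vertices. For a live vertex $v$, put $S=S_{\ell(v)}$ and $\theta=1/(2S)$. Lemma 6 gives $\mathbf E[e^{\theta Y_v}-1]\le f(v)/S$. The function $z/(e^{\theta z}-1)$ is decreasing for $z>0$, and $t/(e^t-1)\le e^{-t/2}$. Therefore
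$$\mathbf E\bigl[Y_v\,\mathbf 1\{v\text{ is heavy}\}\bigr]\le\frac{2tS}{e^t-1}\cdot\frac{f(v)}{S}\le2e^{-t/2}f(v). \tag{3}$$

Call a positive hop an *exit* if its head has larger rank than its tail. By (R1), a path contains at most $L$ exits. So the flows on all exits sum to at most $2DL$.

If a path in $T$ contains a heavy vertex, then the last vertex of the same rank on that path is also heavy, and it has chosen an exit. Hence the sum of $x_y$ over the vertices whose paths contain a heavy vertex is at most
$$\sum_{\text{exits }a=(v,v')}\mathbf 1\{a\text{ is chosen}\}\;Y_v\,\mathbf 1\{v\text{ is heavy}\}.$$
By acyclicity, the choice made at $v$ is independent of $Y_v$. By (3), the expectation of this sum is at most
$$2e^{-t/2}\sum_{\text{exits }a}f(a)\le4DL\,e^{-t/2}\le\epsilon D/4 .$$

With probability at least $1/2$, the sum is at most $\epsilon D/2$. Repeat TREE until this happens. The total loss is then at most $\epsilon D/4$ from the small sources, $\epsilon D/4$ from Lemma 5, and $\epsilon D/2$ from heavy vertices. □

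## 4 Routing flow at low cost

Lemma 3 and Theorem 4 reduce the choice of tunnels to the optimization of the submodular function $F$. For the network augmentation problem we use the greedy method of Wolsey [15].

**Algorithm.**

Input: a feasible instance of the network augmentation problem, and $0<\epsilon\le1/2$.

1. For each $P\in\{0\}\cup\{p_v\}$:

   (a) Let $A$ consist of all tunnels of price zero.

   (b) While $F(A)<(1-\epsilon/2)s(V)$, add a tunnel of price at most $P$ with the largest increase in $F$ per unit of price. Abandon this value of $P$ if no such tunnel increases $F$.
2. Take the cheapest set $A$ obtained. Apply Lemma 3, and then Theorem 4 with parameter $\epsilon/2$. □

**Theorem 5** *If a congestion-free routing of cost OPT serves all sources, the above algorithm finds a routing of cost at most $(2+\ln(1/\epsilon))\mathrm{OPT}$, throughput at least $(1-\epsilon)s(V)$ and congestion $O(\lambda\log\lambda)$. Its expected running time is polynomial in the input size and $1/\epsilon$.*

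**Proof:** Let $A^*$ be an optimal set of tunnels. By Lemma 2, $F(A^*)=s(V)$. If $\mathrm{OPT}=0$, step 1(b) adds nothing. Otherwise, consider the run in which $P$ is the largest price in $A^*$.

When the deficit $s(V)-F(A)$ is $\Delta>0$, submodularity shows that some tunnel of $A^*\setminus A$ gains at least $\Delta/\mathrm{OPT}$ per unit of price. So the run is not abandoned, and a step of price $p$ multiplies the deficit by at most $e^{-p/\mathrm{OPT}}$. All steps but the last therefore cost at most $\mathrm{OPT}\ln(2/\epsilon)$ in total. The last costs at most $P\le\mathrm{OPT}$. This proves the bound on the cost.

By Lemma 3 and Theorem 4, the throughput is at least $(1-\epsilon/2)^2s(V)\ge(1-\epsilon)s(V)$, and the congestion and running time are as claimed. □

**Corollary 1** *Suppose that a network without tunnels has a routing of congestion $\beta^*$ that serves all sources. Within the same time bound, we can serve a $1-\epsilon$ fraction of the demand with congestion $O(\beta^*\lambda\log\lambda)$.*

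**Proof:** We may assume that $\beta^*$ is optimal, and then $\beta^*\ge1/c_{\max}$. Find the least power of two $\alpha\ge1/c_{\max}$ for which $F(\emptyset)=s(V)$ after all capacities are multiplied by $\alpha$. By Lemma 2, $\alpha<2\beta^*$. Apply Lemma 3 and Theorem 4 to the scaled network. □

## 5 Maximizing throughput within a budget

Sviridenko [14] gives a polynomial time $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function subject to a knapsack constraint. We apply it to $F$.

**Algorithm.**

Input: an instance of the budget-constrained problem, and $0<\epsilon\le1/2$.

1. Use the algorithm of [14] for $F$ to find a set $A$ of total price at most $B$.
2. Apply Lemma 3, and then Theorem 4. □

**Theorem 6** *Let OPT be the largest throughput of a congestion-free routing of cost at most $B$. The above algorithm finds a routing of cost at most $B$, throughput at least $(1-1/e-\epsilon)\mathrm{OPT}$ and congestion $O(\lambda\log\lambda)$. Its expected running time is polynomial in the input size and $1/\epsilon$.*

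**Proof:** By Lemma 2, step 1 gives $F(A)\ge(1-1/e)\mathrm{OPT}$. Step 2 loses at most an $\epsilon$ fraction of this. □

In the budget-constrained problem as posed in [1], a source may send only part of its demand. For that version we can also respect all capacities.

**Corollary 2** *If sources may be served in part, the budget-constrained problem in general networks has a randomized $O(\log n\log\log n)$-approximation that violates neither the budget nor any capacity.*

**Proof:** As in [1], let $\Delta$ be the largest amount that a single source can send within the budget. It is found by widest path computations, and $\Delta\le\mathrm{OPT}$. Assume $\Delta>0$, and take $\delta=\Delta/(2n)$ as the unit of demand. Replace the demand of each source $v$ by $\lfloor\min(s_v,\Delta)/\delta\rfloor$ new leaves of demand $\delta$, each joined to $v$ by an arc of capacity $\delta$.

The new network has $O(n^2)$ vertices. Its optimum with sources served in full is at least $\mathrm{OPT}-n\delta\ge\mathrm{OPT}/2$. Apply Theorem 6 with $\epsilon=1/4$, and divide all amounts sent by its congestion bound. □

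## 6 Conclusion and open problems

In a general network that has a congestion-free routing, an efficient algorithm that must serve every router cannot guarantee congestion $n^{1-\delta}$, unless NP-hard problems can be solved efficiently. Dropping an $\epsilon$ fraction of the demand brings the congestion down to about $\epsilon^{-1}\log n$, and this remains true when tunnels have to be selected and paid for.

Several questions remain. For fixed $\epsilon$, our upper and lower bounds differ by a factor $O((\log\log n)^2)$. One factor of $\log\log n$ comes from the random choice of the tree, and a deterministic choice might avoid it. Our constants are large and have not been optimized. Theorem 3 uses directed links, so better guarantees on cost may be possible in undirected networks. Finally, our routings may require new weights on the existing links. We do not know what can be guaranteed if only the weights of the tunnels may be chosen.
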